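# Approximating the most interesting correlation: why is it so hard?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jermaine stated that, unless NP has quasipolynomial-time algorithms, no polynomial-time algorithm approximates the best quadratic correlation score in an $n$-tuple database within a factor $n^{\varepsilon}$, for some constant $\varepsilon>0$. We prove this theorem, under the same hypothesis, by a direct and deterministic reduction from graph 3-coloring. The same bound holds for the maximum edge biclique problem. The published argument has two gaps, and the closest complete proof known to us needs a stronger hypothesis and Khot's quasi-random PCP. Our proof uses neither the PCP theorem nor any earlier inapproximability result. It rests on the fact that a determinant is affine along every line of rank-one direction.

## 1. Introduction

Suppose that a store records 1024 baskets, and that tea, lemons and honey each appear in a quarter of them. If the purchases were independent, a basket would hold all three with probability $1/64$. Each basket that does so therefore carries six bits of surprise. If there are 100 such baskets, we may give the itemset a score of 600.

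This is the *quadratic* score of Jermaine [1], a simplified loglikelihood ratio. The main inapproximability result of that paper, its Theorem 6.1, says that for some $\varepsilon>0$ the best score cannot be approximated within $n^\varepsilon$ in polynomial time, unless $NP\subseteq\tilde P$. Here $n$ is the number of tuples and $\tilde P$ is deterministic quasipolynomial time. Our purpose is to give an elementary and complete proof.

### 1.1. The problem with bicliques

A database can be viewed as a bipartite graph between tuples and attributes. A high score then resembles a biclique with many edges. The argument in [1] has two steps: a constant hardness factor for the maximum edge biclique problem, and an amplification. Neither can be used as printed.

- Lemma A.3 of [1] transfers hardness from the problem of deleting few edges to leave a biclique. When the optimal biclique contains almost all edges, this needs an error that is small relative to the number of *deleted* edges. The text argues only for an error that is small relative to the biclique, and omits the calculation.
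- Lemma A.4 of [1] obtains a gap polynomial in the size $m$ of the original graph, but clones every vertex $m^{\log m}$ times. In terms of the output size $n$, that gap is only $2^{O(\sqrt{\log n})}$.

### 1.2. What does a proof need?

We import only textbook facts: the NP-hardness of 3-coloring, basic algebra over finite fields, the Schwartz–Zippel lemma, Parseval's identity, and explicit expander graphs.

Our proof is longer than the incomplete argument in [1]. Its claim to simplicity is relative to the complete proofs, of which the closest is that of Khot [2] together with Ambühl, Mastrolilli and Svensson [3]. That route passes through the inapproximability of minimum distance in codes, an algebraic constraint problem, a low-degree test of growing degree, and outer and inner verifiers. We use three polynomial equations, a six-point test with a short self-contained analysis, and one Fourier calculation.

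### 1.3. Related work

Peeters [4] proved that the exact maximum edge biclique problem is NP-hard. Inapproximability has been derived from the hardness of refuting random formulas [5], from a strong lower bound on the running time for 3-SAT [6], and from the Small Set Expansion Hypothesis together with $NP\not\subseteq BPP$ [7]. The polynomial factor in [2,3] assumes that NP has no randomized subexponential-time algorithms. A recent deterministic adaptation of Khot's construction [8] also takes more than quasipolynomial time. We know of no earlier complete proof of Jermaine's theorem under its stated hypothesis.

Most of our tools have earlier sources.

- Linear combinations of minors form the affine Grassmann codes [9]. The idea that minors supply many functions that are affine along an expanding set of directions appears in Mao's construction of high-dimensional expanders [10].
- Our equations adapt the vanishing certificates of Ben-Sasson and Sudan [11].
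- The test is analyzed by the self-correction method of Rubinfeld and Sudan [12], iterated with the help of expansion as in [13].
- Encoding by quadratic functions goes back to [14]. Folding and noise are used as in Håstad [15], and the role of rank follows Khot and Saket [16].
- The form of Theorem 5.1 and the passage from it to bicliques follow [2,3,5]. Amplification by walks is due to Alon, Feige, Wigderson and Zuckerman [17].

### 1.4. Paper organization and contributions

Section 2 fixes notation. Section 3 encodes a coloring by polynomials of degree at most four along rank-one lines, and Section 4 tests that property. Section 5 turns the encoding into a distribution on baskets. These three steps are our replacement for the quasi-random PCP. Section 6 derives the theorem, and Section 7 concludes. The proofs are collected in Appendix A.

## 2. Notation

A database has $n$ tuples with binary attributes. Logarithms are to base 2.

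**Definition 1.** A *restricted subcube* $\varsigma$ requires the value 1 in some set of attributes. We write $D(\varsigma)$ for the number of these attributes and $Obs(\varsigma)$ for the number of tuples meeting the requirement. We write $P(\varsigma)$ for the product, over these attributes, of the fraction of tuples with a 1 there. The score is
$$L_{Quad}(\varsigma)=Obs(\varsigma)\log\frac1{P(\varsigma)}.$$

The formula in [1] is printed with $\log P(\varsigma)$. This is a sign slip: read literally, it is always maximized by the subcube with no requirements.

We reduce from 3-coloring a simple graph $H$. After adding isolated vertices, we may take its vertex set to be $\{0,1\}^r$, with $r$ logarithmic in the input size and larger than any given constant. Thus time $2^{r^{O(1)}}$ is quasipolynomial. Every $o(1)$ tends to zero as $r\to\infty$, uniformly in everything except fixed constants.

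Let $F$ be the field with $q=4^r$ elements. It has characteristic two and contains three cube roots of unity. Let $X$ be the space of $2r\times2r$ matrices over $F$, and let $R\subset X$ be the set of matrices of rank one. Random choices are uniform and independent unless stated otherwise. Norms and inner products of real functions are taken with respect to the uniform probability measure.

**Definition 2.** A *line* is a pair $\ell=(x,v)\in X\times R$, with points $x+tv$ for $t\in F$. The *width* of a polynomial $p$ on $X$ is the degree in $t$ of $p(x+t\mathbf a\mathbf b^{T})$, where $t$ and the entries of $x,\mathbf a,\mathbf b$ are indeterminates.

**Definition 3.** A *label* is an element of $F^s$, where $s$ is fixed in Theorem 3.1. A *labeling* is a map $f:X\to F^s$. A *quartic* is a map $F\to F^s$ whose coordinates are polynomials of degree at most 4. Writing labels in bits, by means of a basis of $F$ over $\mathbb F_2$, we let $\mathcal Q$ be the space of functions $F^s\to\mathbb F_2$ of degree at most 2 in those bits.

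## 3. Writing a coloring with determinants

The first step gives each matrix $x$ a set $Y_x$ of permitted labels. A labeling $f$ is *legal at $x$* if $f(x)\in Y_x$.

**Theorem 3.1.** *In time $2^{r^{O(1)}}$ one can construct $s=O(r^5)$ and sets $Y_x\subseteq F^s$, each the common zero set of some functions in $\mathcal Q$, with the following properties.*

*(a) If $H$ is 3-colorable, then some labeling by polynomials of width at most 4 is legal everywhere.*

*(b) If some labeling by polynomials of total degree at most $16r^2$ is legal on at least half of $X$, then $H$ is 3-colorable.*

The usual interpolation of a table on $\{0,1\}^r$ multiplies $r$ linear factors. We place these factors on the diagonal of a determinant instead. The interpolant still has large total degree, but its width is at most one.

## 4. Testing along lines

The labeling in part (a) is a quartic on every line. To use part (b), we need a robust converse. Let $\operatorname{agr}(f,\ell)$ be the largest fraction of $t\in F$ on which $f(x+tv)$ agrees with a single quartic. Fix $\eta=10^{-6}$.

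**Theorem 4.1.** *If $\mathbb E_\ell\operatorname{agr}(f,\ell)\ge1-\eta$, then $f$ agrees on at least a $1-48\eta$ fraction of $X$ with a labeling by polynomials of total degree at most $16r^2$.*

The proof repeatedly replaces each value by its most popular prediction. Rank-one steps mix rapidly, so each round halves the error.

## 5. Items and baskets

An *item* is a pair consisting of a matrix $x$ and the restriction to $Y_x$ of a function $h\in\mathcal Q$. We denote it by $[x,h]$. The *measure* of a set $U$ of items is
$$\mu(U)=\Pr_{x\in X,\;h\in\mathcal Q}\big[[x,h]\in U\big].$$

For a constant $k$, draw a *basket* of $k$ items as follows.

1. Choose a line $(x,v)$ and $t_1,\dots,t_k\in F$.
2. Choose $(h_1,\dots,h_k)\in\mathcal Q^k$ uniformly subject to $\sum_j h_j(\gamma(t_j))=0$ for every quartic $\gamma$.
3. Choose $\mathbb F_2$-affine functions $h_j',h_j'':F^s\to\mathbb F_2$ for each $j$.
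4. Output the items $[x+t_jv,\;h_j+h_j'h_j'']$ for $j=1,\dots,k$.

Let $B(U)$ be the probability that all $k$ items lie in $U$. Independent items would give $\mu(U)^k$. The possible excess over this value reveals whether $H$ is colorable.

**Theorem 5.1.** *Let $\theta=1-\eta/10$. For every sufficiently large constant $k$, and all sufficiently large $r$:*

*(a) If $H$ is 3-colorable, then some $U$ has $\mu(U)=1/2$ and $B(U)\ge2^{-k}+4^{-k}$.*

*(b) Otherwise, every $U$ has $B(U)\le\mu(U)^k+\theta\,4^{-k}$.*

## 6. The quadratic correlation function

Joining each basket to the $k$-tuples of items that avoid it gives a constant gap for bicliques. Expander walks make the gap polynomial.

**Theorem 6.1.** *There are a constant $\varepsilon>0$ and a deterministic quasipolynomial-time reduction that maps $H$ to a rational $K>0$ and a bipartite graph with $n/2$ vertices on each side, such that:*

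*(a) If $H$ is 3-colorable, then some biclique has at least $n^{2\varepsilon}K$ edges.*

*(b) Otherwise, every biclique has at most $K$ edges.*

Jermaine's theorem follows by reading the graph as a database.

**Theorem 6.2** (Theorem 6.1 of [1])**.** *Assume $NP\not\subseteq\tilde P$. For some $\varepsilon>0$, no polynomial-time algorithm finds, in every database of $n$ tuples, a restricted subcube whose score is at least $n^{-\varepsilon}$ times the maximum of $L_{Quad}$ over restricted subcubes.*

## 7. Conclusions

The hardness of approximate quadratic correlation search, assuming $NP\not\subseteq\tilde P$, comes from two properties of rank-one directions: determinants are affine along them, and random steps along them mix rapidly. Our $\varepsilon$ is very small, and our reduction takes quasipolynomial time. We therefore do not settle the conjectures in [1] that the approximation problem is NP-hard and that the exponent is substantial.

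## Appendix A

**Proof of Theorem 3.1.** Width does not increase under linear combinations, and the width of a product is at most the sum of the widths. Replacing rows of $x$ by constants does not increase width, because it amounts to setting entries of $\mathbf a$ to zero. Taking $\mathbf a$ to be the unit vector $e_j$ shows that the degree of a polynomial in row $j$ is at most its width.

Let $J\subseteq\{1,\dots,2r\}$ and $b\in\{0,1\}^J$. Write $p|_b$ for the result of replacing row $j$ by $b_je_j$ in $p$, for all $j\in J$. Define
$$\delta_b(x)=\det\big(x_{J\times J}+I+\operatorname{diag}(b)\big),$$
where the empty determinant is 1. A determinant is affine under a rank-one update, so $\delta_b$ has width at most 1. For $b'\in\{0,1\}^J$, the value $\delta_b|_{b'}$ is 1 if $b=b'$ and 0 otherwise.

*The equations.* Put $J_1=\{1,\dots,r\}$, $J_2=\{r+1,\dots,2r\}$ and $J_3=J_1\cup J_2$. Strings indexed by $J_1$ or $J_2$ are vertices of $H$, and strings indexed by $J_3$ are ordered pairs of vertices. Let
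$$E=\sum_{(b,b')\text{ adjacent}}\delta_{(b,b')},\qquad \Delta=\sum_b\delta_{(b,b)}.$$
Let $\mathcal Z_j$ be a basis of the polynomials of degree at most 4 in the entries of row $j$ that vanish at both $0$ and $e_j$. It has $O(r^4)$ elements.

A label has coordinates $u$, $w$, and $z_{i,j,Z}$ for $i\in\{1,2,3\}$, $j\in J_i$ and $Z\in\mathcal Z_j$. Set
$$p_1=u^3+1,\qquad p_2=w^3+1,\qquad p_3=E(x)(u^2+uw+w^2)+\Delta(x)(u+w).$$
Let $Y_x$ be the set of solutions of
$$p_i=\sum_{j\in J_i}\sum_{Z\in\mathcal Z_j}Z(x)\,z_{i,j,Z},\qquad i=1,2,3.\tag{A.1}$$
Squaring is $\mathbb F_2$-linear and $u^3=u\cdot u^2$. So for fixed $x$, every bit of these equations has degree at most 2 in the bits of the label. The sets $Y_x$ can be listed by exhaustive search.

*Part (a).* Let $\kappa$ be a proper coloring by cube roots of unity. Take $u=\sum_b\kappa(b)\delta_b$ over $b\in\{0,1\}^{J_1}$, and define $w$ likewise with $J_2$. Distinct cube roots $\alpha,\beta$ satisfy $\alpha^2+\alpha\beta+\beta^2=0$. Hence each $p_i$ has width at most 3, and $p_i|_b=0$ for all $b\in\{0,1\}^{J_i}$.

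Fix $i$. For each initial segment $J$ of $J_i$, put
$$p^J=\sum_{b\in\{0,1\}^J}\delta_b\cdot p_i|_b.$$
These polynomials have width at most 4, with $p^\emptyset=p_i$ and $p^{J_i}=0$. Therefore $p_i=\sum_{j\in J_i}d_j$, where $d_j=p^J-p^{J\cup\{j\}}$ and $J$ is the segment preceding $j$.

Suppose that row $j$ equals $\beta e_j$ with $\beta\in\{0,1\}$. Expansion along that row turns $\delta_{(b,\beta')}$ into $\delta_b$ if $\beta'=\beta$, and into 0 otherwise. Thus $d_j$ vanishes. Since $d_j$ has degree at most 4 in row $j$, we can write
$$d_j=\sum_{Z\in\mathcal Z_j}Z\,z_{i,j,Z},$$
with coefficients that are polynomials in the other rows. By interpolation, each coefficient is a linear combination of polynomials obtained from $d_j$ by fixing row $j$. So it has width at most 4, and (A.1) holds everywhere.

*Part (b).* After substituting the labeling, the equations (A.1) have degree at most $48r^2<q/2$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ vanishes on at most a $d/q$ fraction of points. So the equations are polynomial identities, and $p_i|_b=0$ for all $b\in\{0,1\}^{J_i}$.

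In particular $(u|_b)^3=1$ for $b\in\{0,1\}^{J_1}$. The polynomial $u|_b$ is therefore a constant cube root of unity $\kappa(b)$. Likewise $w|_{b'}$ is a constant $\kappa'(b')$. The third equation at $(b,b)$ gives $\kappa(b)=\kappa'(b)$. At an adjacent pair it gives
$$\kappa(b)^2+\kappa(b)\kappa(b')+\kappa(b')^2=0,$$
which is impossible if $\kappa(b)=\kappa(b')$. So $\kappa$ is a proper 3-coloring. $\square$

The next two theorems share one mixing estimate.

**Lemma A.1.** *Let $V\subseteq R$ be closed under multiplication by nonzero scalars, with $|V|\ge|R|/2$. For $\varphi:X\to\mathbb R$, put $A\varphi(x)=\mathbb E_{v\in V}\varphi(x+v)$. Then $\|A\varphi-\mathbb E\varphi\|_2\le(4/q)\|\varphi\|_2$. Moreover, $V$ spans $X$.*

**Proof.** For a nonzero $\xi\in X$, write $\xi\cdot x=\sum\xi_{ij}x_{ij}$ and $\zeta=\Pr_{v\in V}[\xi\cdot v=0]$. A uniform element of $R$ is $\mathbf a\mathbf b^T$ for uniform nonzero vectors $\mathbf a,\mathbf b$, and $\Pr[\mathbf a^T\xi\mathbf b=0]\le2/q$. Hence $\zeta\le4/q<1$, so $V$ spans $X$.

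The characters $(-1)^{\operatorname{Tr}(\xi\cdot x)}$ form an orthonormal eigenbasis of $A$. Averaging over the nonzero multiples of each $v$ shows that the eigenvalue for $\xi\ne0$ is $\zeta-(1-\zeta)/(q-1)$. Its absolute value is at most $4/q$. $\square$

**Proof of Theorem 4.1.** Let $V$ be the set of $v\in R$ such that changing $f$ on at most a $2\eta$ fraction of $X$ makes it a quartic on every line of direction $v$. By Markov's inequality, $|V|\ge|R|/2$, so Lemma A.1 applies. We keep this $V$ throughout.

A *probe* $\omega=(v;t_1,\dots,t_5)$ consists of $v\in V$ and five distinct nonzero scalars. Put $t_0=0$. Let $T_\omega f(x)$ be the value at 0 of the quartic that takes the values $f(x+t_iv)$ at $t_1,\dots,t_5$. Each $T_\omega$ is a linear combination of five translations, so these operators commute. For a random probe, each $t_iv$ with $i\ge1$ is uniform in $V$.

Let $\mathrm{err}_\omega$ be the indicator of $f\ne T_\omega f$, and put
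$$\mathrm{err}=\mathbb E_\omega\,\mathrm{err}_\omega,\qquad \nu(f)=\max_\omega\mathbb E_x\,\mathrm{err}_\omega(x).$$
A union bound over six points gives $\nu(f)\le12\eta$.

Let $f'(x)$ be a most frequent value of $T_\sigma f(x)$ over probes $\sigma$. We show, using only $\nu=\nu(f)\le12\eta$, that
$$\Pr_x[f'(x)\ne f(x)]\le2\nu,\qquad \nu(f')\le\nu/2.\tag{A.2}$$
The first inequality holds because $f'(x)\neq f(x)$ forces $\mathrm{err}(x)\ge1/2$.

For the second, a union bound gives, for all $x$ and $\omega$,
$$\Pr_\sigma[T_\sigma f(x)\ne T_\sigma T_\omega f(x)]\le5\,A\,\mathrm{err}_\omega(x).$$
The largest probability in a distribution is at least its collision probability. Since $T_\sigma T_{\sigma'}=T_{\sigma'}T_\sigma$, it follows that
$$\Pr_\sigma[f'(x)\ne T_\sigma f(x)]\le\Pr_{\sigma,\sigma'}[T_\sigma f(x)\ne T_{\sigma'}f(x)]\le10\,A\,\mathrm{err}(x).$$

Fix $\omega$ and $x$. Suppose that some $\sigma$ satisfies $T_\sigma f(x)=T_\sigma T_\omega f(x)$, and also $f'=T_\sigma f$ at all six points $x+t_iv$. Then $f'(x)=T_\omega T_\sigma f(x)=T_\omega f'(x)$. Consequently
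$$\mathbf 1[f'(x)\ne T_\omega f'(x)]\le5\,A\,\mathrm{err}_\omega(x)+10\sum_{i=0}^5A\,\mathrm{err}(x+t_iv).$$
By Lemma A.1, both $A\,\mathrm{err}_\omega$ and $A\,\mathrm{err}$ have squared norm at most $\nu^2+16\nu/q^2$. The triangle inequality gives
$$\nu(f')\le65^2\,(\nu+16/q^2)\,\nu\le\nu/2.$$
This proves (A.2).

Now iterate. Since $\nu$ is a multiple of $1/|X|$, we reach a labeling $f^*$ with $\nu(f^*)=0$, having changed at most a $4\cdot12\eta$ fraction of the values. On a line with direction in $V$, any six values of $f^*$ fit a quartic, so all of them do. Choose a basis of $X$ from $V$. In those $4r^2$ coordinates, $f^*$ has degree at most 4 in each variable separately. By interpolation its total degree is at most $16r^2$. $\square$

For Theorem 5.1 we need to describe the constraints in step 2 of the basket distribution. Let $\mathcal Q^*$ be the dual of $\mathcal Q$ over $\mathbb F_2$, and let $\mathrm{ev}_y\in\mathcal Q^*$ be evaluation at the label $y$. Let $C$ be the $\mathbb F_2$-span of the maps $t\mapsto\mathrm{ev}_{\gamma(t)}$, over all quartics $\gamma$. Step 2 samples the annihilator of
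$$\{(g(t_1),\dots,g(t_k)):g\in C\}.$$

**Lemma A.2.** *Every nonzero $g\in C$ vanishes on an $o(1)$ fraction of $F$. With probability $1-o(1)$, evaluation at 25 random points is injective on $C$.*

**Proof.** Put $y_0=1$, and consider the monomials $\pi(y)=y_ay_b^{2^e}$ with $0\le a,b\le s$ and $0\le e\le r$. For any labels $y^{(i)}$, we claim that $\sum_i\mathrm{ev}_{y^{(i)}}=0$ if and only if $\sum_i\pi(y^{(i)})=0$ for every $\pi$.

One direction holds because the bits of $\pi$ belong to $\mathcal Q$. For the other, write $\mathbb F_2$-linear functions as traces. This expresses each member of $\mathcal Q$ as an $F$-linear combination of products $y_a^{2^d}y_b^{2^{d'}}$. Since $d$ and $d'$ matter only modulo $2r$, each product is obtained from some $\pi$ by repeated squaring. Squaring is additive, so the claim follows.

For $g=\sum_i\mathrm{ev}_{\gamma_i}$, it follows that $g(t)=0$ exactly when all the polynomials $\sum_i\pi(\gamma_i(t))$ vanish at $t$. Each lies in one of the spaces
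$$W_e=\operatorname{span}_F\{t^{\,j+2^ej'}:0\le j,j'\le4\},\qquad 0\le e\le r.$$
A nonzero member of $W_e$ has degree at most $8\cdot2^r$, so it vanishes on at most an $8\cdot2^{-r}$ fraction of $F$. This proves the first assertion.

For the second, reveal the points one at a time, and consider the subspace of $W_e$ that vanishes at all points so far. While it is nonzero, the next point lowers its dimension, except with probability at most $8\cdot2^{-r}$. Since $\dim W_e\le25$, evaluation is injective on every $W_e$, and hence on $C$, except with probability at most $200(r+1)2^{-r}$. $\square$

**Proof of Theorem 5.1.** *Part (a).* Take $f$ from Theorem 3.1(a), and let $U=\{[x,h]:h(f(x))=0\}$. This is well defined because $f(x)\in Y_x$, and it has measure $1/2$.

Fix the choices in step 1, and put $y^{(j)}=f(x+t_jv)$. Each bit $(h'_jh''_j)(y^{(j)})$ independently equals 1 with probability $1/4$. So the probability that the basket lies in $U$ is
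$$2^{-k}\sum_{S\subseteq\{1,\dots,k\}}2^{-|S|}\;\mathbb E\,(-1)^{\sum_{j\in S}h_j(y^{(j)})}.$$
Each expectation averages a character over a subspace, so it is 0 or 1. It is 1 for the empty set. It is also 1 for the full set, because $f$ is a quartic on the line. These two terms give $2^{-k}+4^{-k}$.

*Part (b).* We extract a labeling from $U$, bound the contribution of one line, and then average.

*The labeling.* Let $\varphi_x(h)$ be the indicator of $[x,h]\in U$, and put $\psi_x(h)=\mathbb E_{h',h''}\varphi_x(h+h'h'')$. For $M\in\mathcal Q^*$, write $\hat\varphi_x(M)=\mathbb E_h\varphi_x(h)(-1)^{M(h)}$. Let $\operatorname{rk}M$ be the rank of the symmetric bilinear form $(h',h'')\mapsto M(h'h'')$ on affine functions. Averaging first over $h''$, and using Parseval's identity, gives respectively
$$\hat\psi_x(M)=2^{-\operatorname{rk}M}\hat\varphi_x(M),\qquad \sum_{M\ne0}\hat\varphi_x(M)^2\le\tfrac14.\tag{A.3}$$

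The products $h'h''$ span $\mathcal Q$, so only $M=0$ has rank zero. If $M$ has rank one, then $M(h'h'')=\Lambda(h')\Lambda(h'')$ for a nonzero linear functional $\Lambda$. The identity $h'h'=h'\cdot1$ forces $\Lambda(1)=1$. Thus $\Lambda$ is evaluation at some label $y$, and $M=\mathrm{ev}_y$.

If $y\notin Y_x$, some $h\in\mathcal Q$ vanishes on $Y_x$ but not at $y$. Translation by $h$ preserves $\varphi_x$, so $\hat\varphi_x(\mathrm{ev}_y)=0$.

Let $f(x)$ be a label $y$ that maximizes $|\hat\varphi_x(\mathrm{ev}_y)|$. By (A.3), every other label has $|\hat\varphi_x(\mathrm{ev}_y)|\le1/\sqrt8$. Say that $M$ *matches* $x$ if $f(x)\in Y_x$ and $M=\mathrm{ev}_{f(x)}$. Both $1/(2\sqrt8)$ and $1/8$ are less than $1/5$, so for $M\ne0$,
$$|\hat\psi_x(M)|\le\begin{cases}1/4&\text{if $M$ matches $x$,}\\ 1/5&\text{otherwise.}\end{cases}\tag{A.4}$$

*One line.* Fix $\ell=(x,v)$. For $g\in C$, put
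$$c(g)=\mathbb E_t\,\hat\psi_{x+tv}(g(t)),\qquad \alpha(g)=\Pr_t[g(t)\text{ matches }x+tv].$$
By (A.4) and Lemma A.2, each $g\ne0$ satisfies
$$|c(g)|\le\frac{4+\alpha(g)}{20}+o(1).$$
Let $g_\ell$ maximize $\alpha$ among nonzero elements of $C$, and write $\alpha_\ell=\alpha(g_\ell)$. Distinct elements of $C$ agree on an $o(1)$ fraction of $F$. So every $g\notin\{0,g_\ell\}$ has $\alpha(g)\le1/2+o(1)$, and hence $|c(g)|\le0.23$.

Let $\mathcal G$ be the event that evaluation at $t_1,\dots,t_{25}$ and evaluation at $t_{26},\dots,t_{50}$ are both injective on $C$. It has probability $1-o(1)$. For fixed $t_1,\dots,t_k$ satisfying $\mathcal G$, Fourier expansion shows that the basket lies in $U$ with probability
$$\mathbb E_{h_1,\dots,h_k}\prod_{j=1}^k\psi_{x+t_jv}(h_j)=\sum_{g\in C}\prod_{j=1}^k\hat\psi_{x+t_jv}(g(t_j)).\tag{A.5}$$
On $\mathcal G$ we also have
$$\sum_{g\in C}\prod_{j=1}^{50}\big|\hat\psi_{x+t_jv}(g(t_j))\big|\le1.\tag{A.6}$$
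To see this, apply Cauchy–Schwarz to the two groups of 25 factors. By injectivity, each resulting sum of squares is at most $\prod_j\sum_M\hat\psi_{x+t_jv}(M)^2$, which is at most 1 by Parseval's identity.

Multiply (A.5) by the indicator of $\mathcal G$ and average over the $t_j$. The terms $g=0$ and $g=g_\ell$ contribute $c(0)^k+c(g_\ell)^k+o(1)$. In every other term, averaging first over $t_{51},\dots,t_k$ produces the factor $c(g)^{k-50}$. By (A.6), these terms total at most $0.23^{k-50}$. Therefore
$$\Pr[\text{the basket lies in }U\mid\ell]\le c(0)^k+4^{-k}\,\frac{4+\alpha_\ell}5+0.23^{k-50}+o(1).\tag{A.7}$$

*Averaging.* The number $c(0)$ is the average along $\ell$ of the function $m(x)=\mathbb E_h\varphi_x(h)$. Its mean over lines is $\mu(U)$. By Lemma A.1 with $V=R$, its second moment is
$$\tfrac1q\|m\|_2^2+\big(1-\tfrac1q\big)\langle m,Am\rangle\le\mu(U)^2+\tfrac5q.$$
Thus $\mathbb E_\ell\,c(0)^k=\mu(U)^k+o(1)$.

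Next, write $g_\ell=\sum_i\mathrm{ev}_{\gamma_i}$. Whenever $g_\ell(t)$ matches $x+tv$, applying it to the bits of a label gives $f(x+tv)=\sum_i\gamma_i(t)$. So $\operatorname{agr}(f,\ell)\ge\alpha_\ell$. Also, $f$ is legal on at least an $\alpha_\ell$ fraction of $\ell$.

If $\mathbb E_\ell\alpha_\ell\ge1-\eta$, Theorem 4.1 would give a labeling of degree at most $16r^2$ that is legal on at least a $1-49\eta$ fraction of $X$. Theorem 3.1(b) would then make $H$ 3-colorable. Hence $\mathbb E_\ell\alpha_\ell<1-\eta$, and (A.7) gives
$$B(U)\le\mu(U)^k+(1-\eta/5)\,4^{-k}+0.23^{k-50}+o(1).$$
For large $k$, and then large $r$, the last two terms total at most $4^{-k}\eta/10$. $\square$

**Proof of Theorem 6.1.** The *density* of a biclique is the product of the fractions of the two sides that it occupies.

*A constant gap.* On the left, list the outcomes of the basket experiment, with repetitions that make the entries equally likely. For this, when step 2 samples a subspace $W$, repeat the outcome $|\mathcal Q|^k/|W|$ times. On the right, list $(X\times\mathcal Q)^k$, reading each entry as $k$ items. Join two entries when they have no item in common. Exhaustive enumeration builds this graph in time $2^{r^{O(1)}}$.

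For each set $U$ of items, the baskets inside $U$ and the right entries avoiding $U$ form a biclique of density $B(U)(1-\mu(U))^k$. Every biclique lies in one of these: take $U$ to be the union of its baskets.

If $H$ is 3-colorable, Theorem 5.1(a) gives density at least $c_1=4^{-k}(1+2^{-k})$. Otherwise, write $\mu(U)=(1-z)/2$. By Theorem 5.1(b), the density is at most
$$4^{-k}\Big[(1-z^2)^k+\theta\Big(\frac{1+z}2\Big)^k\Big].$$
The bracket is at most
$$\begin{cases}1+\theta e^{1/k}2^{-k}&\text{if }-1\le z\le k^{-2},\\ 1-k^{-4}+(3/4)^k&\text{if }k^{-2}\le z\le1/2,\\ (3/4)^k+\theta&\text{if }1/2\le z\le1.\end{cases}$$
Fix $k$ so large that Theorem 5.1 applies, the last two bounds are at most 1, and $\theta e^{1/k}<1$. Every biclique then has density at most
$$c_0=4^{-k}(1+\theta e^{1/k}2^{-k})<c_1.$$

*A polynomial gap.* Duplicate vertices uniformly on each side so that both sides have the same square size $m$. This preserves the largest density. Put $\lambda=(c_1-c_0)/4$.

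We use the following standard fact. For every $\lambda>0$ there is a $d\ge2$ such that, for every square $m$, one can construct in polynomial time a $d$-regular multigraph on $m$ vertices whose random-walk matrix has all nontrivial eigenvalues in $[0,\lambda]$. An even power of the Margulis–Gabber–Galil graph suffices [18, Section 8].

Let $S$ contain a fraction $\sigma>0$ of the vertices. The fraction of $L$-vertex walks that stay in $S$ lies between $\sigma^L$ and $(\sigma+\lambda)^L$. Indeed, it equals $\langle\mathbf 1_S,N^{L-1}\mathbf 1_S\rangle$, where $N$ is the walk matrix with all rows and columns outside $S$ set to zero. The upper bound follows from $\|N\|\le\sigma+\lambda$. The lower bound follows from Jensen's inequality, since $N$ is positive semidefinite and $\langle\mathbf 1_S,N\mathbf 1_S\rangle\ge\sigma^2$.

Place such an expander on each side, and take $L=\lceil\log m\rceil$. The vertices of the new graph are the $L$-vertex walks. A left walk is joined to a right walk if every vertex of the first was joined to every vertex of the second. The total number of vertices is $n=2md^{L-1}\le(2d)^L$.

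If $H$ is 3-colorable, the walks inside the best old biclique form a biclique of density at least $c_1^L$. Otherwise, consider any new biclique with at least one edge. The vertices visited by its walks form an old biclique, with side fractions $\sigma$ and $\tau$. So its density is at most
$$\big((\sigma+\lambda)(\tau+\lambda)\big)^L\le(c_0+3\lambda)^L=(c_1-\lambda)^L.$$
Take $K=(c_1-\lambda)^L(n/2)^2$, and define $\varepsilon>0$ by $(2d)^{2\varepsilon}=c_1/(c_1-\lambda)$. The ratio of the two density bounds is $(2d)^{2\varepsilon L}\ge n^{2\varepsilon}$. $\square$

**Proof of Theorem 6.2.** Take the graph and the constant $\varepsilon$ from Theorem 6.1. Create an attribute for each right vertex that has a neighbor. Create a tuple for each left vertex, with 1s at its neighbors, and add $n/2$ all-zero tuples. There are now $n$ tuples, and every attribute equals 1 in a fraction between $1/n$ and $1/2$ of them. Every restricted subcube therefore satisfies
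$$Obs(\varsigma)D(\varsigma)\le L_{Quad}(\varsigma)\le Obs(\varsigma)D(\varsigma)\log n.$$
Moreover, $Obs(\varsigma)D(\varsigma)$ counts the edges of the biclique formed by the attributes of $\varsigma$ and their common neighbors.

Suppose that a polynomial-time $n^\varepsilon$-approximation exists, and let $\varsigma$ be its output. If $H$ is 3-colorable, the optimal score is at least $n^{2\varepsilon}K$. For large $n$, this gives
$$Obs(\varsigma)D(\varsigma)\ge\frac{n^{\varepsilon}K}{\log n}>K.$$
Otherwise $Obs(\varsigma)D(\varsigma)\le K$. Comparing this integer with $K$ decides 3-colorability in deterministic quasipolynomial time, so $NP\subseteq\tilde P$. $\square$
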